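\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Ball}{\mathsf{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title{Ricci Curvature from Mixing:\\ a Converse to Path Coupling for Spin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Glauber dynamics has positive coarse Ricci curvature after a bounded number of updates per site, throughout the strong mixing regime. This holds for all finite-spin Markov fields with soft interactions on graphs of subexponential growth, without monotonicity or a Dobrushin condition. The exponential rate of Wasserstein contraction equals the spectral gap, uniformly in the volume. The estimate survives small local perturbations of the dynamics, reversible or not, so exponential ergodicity in this regime is stable. On $\Z^2$, positive multi-step curvature is equivalent to weak spatial mixing, and in particular it holds for every subcritical Potts model. An example on trees shows that the growth condition is needed.
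\end{abstract}

\section{Introduction}
The $k$-step coarse Ricci curvature of a Markov kernel $P$ on a metric space $(\Omega,d_\Omega)$ is the largest number $\kappa_k$ such that
\[W_1(P^k_x,P^k_y)\le (1-\kappa_k)\,d_\Omega(x,y)\quad\text{for all }x,y\in\Omega,\]
where $W_1$ is the Wasserstein distance. The case $k=1$ is the curvature of Ollivier \cite{Oll}, and $\kappa_1>0$ is the hypothesis of path coupling \cite{BD}. Paulin \cite{Pau} developed the theory for general $k$. He showed that the spectral gap $\gamma$ of a reversible chain satisfies $(1-\gamma)^k\le 1-\kappa_k$, and proved concentration inequalities governed by $\sum_k(1-\kappa_k)$.

Several steps are allowed in order to reach chains that mix well although $\kappa_1<0$. It is natural to ask whether all such chains are reached. For Glauber dynamics on $N$ spins, bounds of the right order require $\kappa_k\ge 1/2$ for some $k=O(N)$, well before the mixing time, which is of order $N\log N$. In \cite[Section 4.2]{Pau} curvature is estimated through powers of the Dobrushin matrix. Outside the range of that method, the estimate through the mixing time loses a factor $\log N$.

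We answer this question for spin systems on graphs of subexponential growth. Assume the log-Sobolev inequality uniformly over boundary conditions, which on $\Z^d$ is equivalent to strong spatial mixing. Write the spectral gap as $\lambda/N$. We show that for every $\epsilon>0$,
\begin{equation}\label{eq:intro}
(1-\lambda/N)^k\;\le\;1-\kappa_k\;\le\;C_\epsilon\, e^{-(\lambda-\epsilon)k/N}\qquad\text{for all }k\ge0,
\end{equation}
with $C_\epsilon$ independent of $N$. The first inequality is Paulin's, and the second is our main result. Thus multi-step curvature detects the whole strong mixing regime, and recovers the value of the gap. The upper bound also holds when every update rule is slightly changed. This gives uniqueness, exponential convergence and concentration for weakly irreversible dynamics, whose stationary measure is not explicit.

The classical theory controls functions of a bounded number of spins, whereas curvature concerns Lipschitz functions of all the spins. These are different matters. On a cycle, the dynamics that flips a random adjacent pair with probability $1/2$ equilibrates every bounded window exponentially fast. But it conserves parity, so $\kappa_k\le0$ for all $k$. We must therefore show that the memory of a spin cannot move into correlations with distant spins. We do so by proving that a function whose conditional mean in one ball vanishes decays at rate $\lambda$, however it depends on the remaining spins. The proof uses norms that are $L^q$ inside a set and $L^\infty$ outside it, for a set that is eroded at random.

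Section \ref{sec:pre} contains definitions and the known results that we use. Section \ref{sec:res} states our results. In Section \ref{sec:app} we treat irreversible particle systems, planar models and the Ising model on trees. The main proofs are in Section \ref{sec:proofs}.

We close with some comments on earlier work. Contraction over several steps was used for colourings in \cite{DGGJM}, and for random walks on permutations in \cite{BS}. Maes and Shlosman \cite{MS} gave space-time criteria of a similar kind for probabilistic cellular automata, with a converse under a strengthened form of ergodicity. For \emph{monotone} lattice systems, positive multi-step curvature follows from the monotone coupling and \cite[Part I]{MO}. For such systems, the role of the infinite-volume gap as the exact rate is central to \cite{LS}, and stability under irreversible perturbations was proved by Crawford and De Roeck \cite{CD}. For general systems, strong mixing gives a contraction for dynamics that update large \emph{blocks} \cite{DSVW}. Spectral gaps pass from block to single-site dynamics by comparison of Dirichlet forms, but such a comparison says nothing about $W_1$. To our knowledge, even the positivity of $\kappa_{O(N)}$ was not known for general strongly mixing systems. We borrow the combination of hypercontractivity and finite speed of propagation from Holley, Stroock and Zegarli\'nski \cite{HS,SZ}, who applied it to local functions. Recently, Yin and Khemani \cite{YK} obtained spectral gaps from correlation decay conditions other than strong mixing. We do not treat that setting.

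\section{Preliminaries}\label{sec:pre}
Let $G=(V,E)$ be a graph with $N$ vertices, graph distance $\dist$ and closed balls $\Ball(v,r)$. For $A\subset V$, let $A^{+r}$ be the set of sites within distance $r$ of $A$. We write $A^+=A^{+1}$ and $v^+=\Ball(v,1)$. The state space is $\Omega=\mathcal S^V$, where $2\le|\mathcal S|<\infty$, with the Hamming distance.

\subsection{Ricci curvature}
Let $\sigma^{v,a}$ be the configuration $\sigma$ with the spin at $v$ set to $a$. Put
\[\nabla_{v,a}f(\sigma)=f(\sigma^{v,a})-f(\sigma),\qquad \delta_v(f)=\max_a\|\nabla_{v,a}f\|_\infty,\qquad \Lip(f)=\sup_v\delta_v(f).\]
By Kantorovich duality, the curvatures of a kernel $Q$ on $\Omega$ satisfy
\begin{equation}\label{eq:dual}
1-\kappa_k(Q)=\sup\{\Lip(Q^kf):\Lip(f)\le1\},\qquad 1-\kappa_{k+l}\le(1-\kappa_k)(1-\kappa_l).
\end{equation}

\subsection{Glauber dynamics and its perturbations}
Fix $b>0$ and a non-decreasing integer-valued function $\Gamma$ with $\log\Gamma(r)=o(r)$. Set $\Delta=\Gamma(1)$.

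\begin{assumption}[Graph and measure]\label{as1}
We have $|\Ball(v,r)|\le\Gamma(r)$ for all $v,r$. The probability measure $\pi$ on $\Omega$ is strictly positive. The conditional law of each spin given the others depends only on the neighbouring spins, and gives mass at least $b$ to every value.
\end{assumption}

Let $\pi_A^\xi$ be $\pi$ conditioned to agree with $\xi$ outside $A$, and let $\pi_Af(\xi)=\pi_A^\xi(f)$. The corresponding variance, covariance and entropy are written $\Var_A,\Cov_A,\Ent_A$. They are functions of $\xi$, and inequalities between them are meant pointwise. The heat-bath Glauber dynamics in a nonempty set $A$ is
\[P_A=\frac1{|A|}\sum_{v\in A}\pi_v,\qquad P=P_V.\]
As an average of orthogonal projections, $P_A$ is positive semidefinite on each $L^2(\pi_A^\xi)$.

\begin{definition}[Local kernels]
A \emph{local kernel} is $Q=N^{-1}\sum_vK_v$, where $K_v$ resamples the spin at $v$ from a law that depends only on the spins in $v^+$. It is an \emph{$\eta$-perturbation} of $P$ if this law is always within total variation distance $\eta$ of the one used by $\pi_v$.
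\end{definition}

No reversibility is required of $Q$. The tower and Markov properties give
\begin{equation}\label{eq:comm}
\pi_A\pi_B=\pi_B\pi_A=\pi_B\ \text{ if }A\subset B,\qquad K_v\pi_A=\pi_AK_v\ \text{ if }v\notin A^+.
\end{equation}
Likewise $\pi_A$ and $\pi_B$ commute if $\dist(A,B)\ge2$. Updating the same site in two copies shows that every local kernel satisfies
\begin{equation}\label{eq:crude}
1-\kappa_k(Q)\le(1+\Delta/N)^k\le e^{\Delta k/N}.
\end{equation}

\subsection{Spectral gap and log-Sobolev inequality}
Let $\EE_A(f)=\sum_{v\in A}\pi_A\Var_vf$. We denote by $\lambda=\lambda(\pi)$ the largest constant such that $\lambda\Var_\pi f\le\EE_V(f)$ for all $f$. The spectral gap of $P$ is $\lambda/N$. Testing on a function of one spin gives $\lambda\le1$.

Call a set \emph{regular} if it belongs to the Boolean algebra generated by the sets $v^+$. In particular, $V$ and all balls of radius at least one are regular.

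\begin{assumption}[Strong mixing]\label{as2}
There is $\rho>0$ such that $\rho\Ent_A(f^2)\le\EE_A(f)$ for all regular $A$ and all $f$.
\end{assumption}

Restricting to regular sets will allow us to cover systems that mix only in unions of large cubes. Linearising Assumption \ref{as2} gives
\begin{equation}\label{eq:poinc}
2\rho\Var_Af\le\EE_A(f)\quad\text{for regular }A,\qquad\text{so that}\qquad 2\rho\le\lambda\le1.
\end{equation}
Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\Gamma,b,\rho$.

The following known facts are used to verify Assumption \ref{as2}, and for the systematic scan. They do not enter the proof of \eqref{eq:intro}. By a \emph{lattice model} we mean a translation invariant, finite range, real-valued interaction on $\mathcal S^{\Z^d}$. It is \emph{weakly mixing} if, for some $C,c>0$, all finite $F\subset A\subset\Z^d$ and all $\xi,\xi'$, the marginals of $\pi_A^\xi$ and $\pi_A^{\xi'}$ on $F$ are within total variation distance $C\sum_{u\in F}e^{-c\dist(u,A^c)}$.

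\begin{enumerate}
\item[(K1)] Let $\pi$ have pair interactions along the edges of a graph of bounded degree, with single-site conditional probabilities at least $b$. A uniform lower bound on all $\lambda(\pi_A^\xi)$ implies spectral independence, that is, a uniform bound on the top eigenvalues of the influence matrices of the measures $\pi_A^\xi$ \cite{AJKPV}. Spectral independence implies
\begin{equation}\label{eq:block}
c_0\Ent_Af\le\sum_i\pi_A\Ent_{U_i}f
\end{equation}
for all $f\ge0$, all $A$ and all partitions $(U_i)$ of $A$, with $c_0\in(0,1)$ depending only on these bounds \cite{CLV,BCC}. The partition into singletons gives the inequality of Assumption \ref{as2} for all $A$.
\item[(K2)] For a lattice model, a spectral gap and a log-Sobolev inequality, each uniform over all finite volumes and boundary conditions, are both equivalent to Dobrushin--Shlosman strong mixing \cite{SZ}.
\item[(K3)] A weakly mixing lattice model on $\Z^2$ satisfies, for some $\ell$, the log-Sobolev inequality uniformly over all boundary conditions and all finite unions of squares of the grid of mesh $\ell$ \cite{MOS,MO}.
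\end{enumerate}

\section{Results}\label{sec:res}
Section \ref{sec:curv} states the curvature bound, Section \ref{sec:spec} the resulting characterisation of the spectral gap, and Section \ref{sec:conc} the consequences for concentration.

\subsection{Curvature bounds}\label{sec:curv}
\begin{thm}[The contraction rate is the spectral gap]\label{thm:main}
Suppose that Assumptions \ref{as1} and \ref{as2} hold. For every $\epsilon>0$ there are $C_\epsilon<\infty$ and $\eta_\epsilon>0$, depending only on $\epsilon,\Gamma,b,\rho$, such that every $\eta_\epsilon$-perturbation $Q$ of $P$ satisfies
\[1-\kappa_k(Q)\le C_\epsilon\,e^{-(\lambda-\epsilon)k/N}\qquad\text{for all }k\ge0.\]
For $Q=P$ we also have $1-\kappa_k\ge(1-\lambda/N)^k$.
\end{thm}

\begin{remark}
Consequently $-t^{-1}\log(1-\kappa_{tN}(P))-\lambda\to0$ as $t,N\to\infty$, however slowly $t$ grows. The rate is the gap of $\pi$ itself. The constant $\rho$, which accounts for the worst boundary condition, affects only $C_\epsilon$ and $\eta_\epsilon$.
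\end{remark}

The theorem rests on the following estimate. In it, $g$ may depend on all the spins, and the local rules outside one ball are arbitrary.

\begin{thm}[Decay of locally centred functions]\label{thm:local}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and let $0<\epsilon\le\rho$. There is $t_0=t_0(\epsilon,\Gamma,b,\rho)$ with the following property. Let $t\ge t_0$ be an integer, $r=16\Delta t$ and $o\in V$. Let $Q$ be a local kernel with $K_v=\pi_v$ for $v\in\Ball(o,8r)$. If $\pi_{\Ball(o,r)}g=0$, then
\[\big\|Q^{(t+\lceil\epsilon t\rceil)N}g\big\|_\infty\le e^{-(\lambda-2\epsilon)t}\|g\|_\infty.\]
\end{thm}

\subsection{Curvature and uniform spectral gaps}\label{sec:spec}
\begin{thm}[Converse to path coupling]\label{thm:equiv}
Consider either a lattice model, or a family of systems with pair interactions that satisfy Assumption \ref{as1} with common $\Gamma$ and $b$. The following are equivalent, where $A$ ranges over all finite nonempty volumes and $\xi$ over all boundary conditions.
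\begin{enumerate}
\item[(i)] The numbers $\lambda(\pi_A^\xi)$ are bounded away from zero.
\item[(ii)] There is an integer $t$ such that the Glauber dynamics of every $\pi_A^\xi$ has $\kappa_{t|A|}\ge1/2$.
\end{enumerate}
For a lattice model, both are equivalent to Dobrushin--Shlosman strong mixing.
\end{thm}
\begin{proof}
Under (i), (K1) or (K2) gives a uniform log-Sobolev inequality. Apply Theorem \ref{thm:main} with $\epsilon=\rho$ to $\pi_A^\xi$ on the induced graph; in the lattice case, join sites within the range of the interaction. This gives (ii). Conversely, (ii) and \eqref{eq:dual}, applied to an eigenfunction, give $1-t\lambda\le(1-\lambda/|A|)^{t|A|}\le1/2$ for $\lambda=\lambda(\pi_A^\xi)$.
\end{proof}

There is a similar result for the alternating systematic scan, which is not reversible.

\begin{thm}[Systematic scan]\label{thm:scan}
Let $G$ be bipartite with classes $V_0,V_1$. Let $\pi$ have pair interactions and satisfy Assumption \ref{as1}, and suppose that $\lambda(\pi_A^\xi)\ge\lambda_0>0$ for all $A,\xi$. Then
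\[1-\kappa_k(\pi_{V_0}\pi_{V_1})\le Ce^{-ck}\qquad\text{for all }k\ge0,\]
where $C,c>0$ depend only on $\Gamma,b,\lambda_0$.
\end{thm}

\subsection{Concentration bounds}\label{sec:conc}
Theorem \ref{thm:main} gives $\sum_k(1-\kappa_k)=O(N)$. The inequalities of \cite{Pau,JO} therefore apply without a logarithmic loss in the whole strong mixing regime. We record simple versions, which hold out of equilibrium and for perturbed dynamics.

\begin{proposition}[Concentration at all times]
Suppose that Assumptions \ref{as1} and \ref{as2} hold. Let $(X_i)$ be a chain started at any fixed state, whose kernel $Q$ is an $\eta$-perturbation of $P$ with $\eta\le\eta_\rho$. Let $\Lip(f)\le1$ and $Z_n=n^{-1}\sum_{i=1}^nf(X_i)$. For all $n\ge1$ and $u\ge0$,
\[\PP(|f(X_n)-\E f(X_n)|\ge u)\le2e^{-cu^2/N},\qquad \PP(|Z_n-\E Z_n|\ge u)\le2e^{-cnu^2/N^2}.\]
Moreover, $Q$ has a unique stationary law $\pi_Q$. It satisfies the first bound, and $W_1(\pi_Q,\pi)\le C\eta N$.
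\end{proposition}
\begin{proof}
We have $1-\kappa_k\le Ce^{-\rho k/N}$, so $Q^kf$ converges to a constant, and $\pi_Q$ is unique. Two possible outcomes of one step are at distance at most $2$. Hence, for $a_i\ge0$, the $j$th increment of the Doob martingale of $\sum_ia_if(X_i)$ lies in a predictable interval of length $2\sum_{i\ge j}a_i(1-\kappa_{i-j})$. The Azuma--Hoeffding inequality gives both tail bounds, and $n\to\infty$ gives the bound for $\pi_Q$. Finally, $\pi_Q(f)-\pi(f)=\sum_{k\ge0}\pi\big((Q-P)Q^kf\big)$, and the $k$th term is at most $\eta(1-\kappa_k)$.
\end{proof}

\section{Applications}\label{sec:app}
We first pass to infinite volume, then characterise positive curvature in the plane, and finally show that the growth assumption cannot be dropped. In this section constants may depend on the model.

\subsection{Irreversible particle systems on $\Z^d$}
Given kernels $K_v$, $v\in\Z^d$, of bounded range, let $(Q_t)_{t\ge0}$ be the semigroup with generator $L=\sum_v(K_v-I)$. Define $1-\kappa(t)$ as the supremum of $\Lip(Q_tf)$ over continuous $f$ with $\Lip(f)\le1$. We use two standard facts \cite[Chapter I]{Lig}. First, $Q_tf$ is the uniform limit of its finite-volume versions, in which the exterior spins are frozen. Second, continuous functions with $\sum_v\delta_v(f)<\infty$ lie in the domain of $L$.

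\begin{proposition}[Stability of exponential ergodicity]\label{prop:stab}
Suppose that a lattice model satisfies the log-Sobolev inequality with constant $\rho$, uniformly over boundary conditions and finite unions of cubes of some grid. For every $R$ there is $\eta>0$ with the following property. If each $K_v$ has range $R$ and is within total variation distance $\eta$ of the heat-bath update, then $1-\kappa(t)\le Ce^{-\rho t/2}$. The process has a unique stationary measure $\mu$, and
\[\|Q_tf-\mu(f)\|_\infty\le C|F|e^{-ct}\]
for every $f$ with values in $[0,1]$ that depends only on the spins in a finite set $F$.
\end{proposition}
\begin{proof}
Replace the mesh by a multiple that exceeds both $R$ and the range of the interaction. Join two sites when their cubes coincide or touch. In a box $V$ made of cubes, regular sets are then unions of cubes. So Assumptions \ref{as1} and \ref{as2} hold, uniformly in $V$ and in the exterior spins. The finite-volume semigroup is $e^{tN(Q-I)}$. By Theorem \ref{thm:main} with $\epsilon=\rho$, its Lipschitz norm is at most
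\[C\exp\big(-tN(1-e^{-\rho/N})\big)\le Ce^{-\rho t/2}.\]
Letting $V\uparrow\Z^d$ proves the bound on $\kappa(t)$.

A disagreement started at $v$ can reach $F$ only through $m=\dist(v,F)$ successive updates along a path. By time $t$ this has probability at most $(\Delta t)^m/m!$, which is at most $e^{-m}$ if $m\ge8\Delta t$. Using the curvature bound when $m<8\Delta t$, we obtain
\begin{equation}\label{eq:osc}
\delta_v(Q_tf)\le Ce^{-ct-c\dist(v,F)}.
\end{equation}
Summing over $v$ bounds the oscillation of $Q_tf$ by $C|F|e^{-ct}$. A stationary measure exists by compactness, and the remaining claims follow.
\end{proof}

\subsection{Planar models}
In two dimensions no assumption about the behaviour near boundaries is needed.

\begin{proposition}[Curvature and weak mixing]
A lattice model on $\Z^2$ is weakly mixing if and only if its heat-bath dynamics has $\kappa(t)>0$ for some $t$. In that case Proposition \ref{prop:stab} applies.
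\end{proposition}
\begin{proof}
By (K3), weak mixing implies the hypothesis of Proposition \ref{prop:stab}. Conversely, suppose that $\kappa(t)>0$ for some $t$. By \eqref{eq:crude}, $1-\kappa(s)\le e^{\Delta s}$ for all $s$, so submultiplicativity makes $1-\kappa(s)$ decay exponentially. As above, \eqref{eq:osc} holds and $Q_sf\to\mu(f)$ uniformly. Since $\pi_A^\xi$ is invariant under updates in $A$,
\[|\pi_A^\xi(f)-\mu(f)|=\Big|\int_0^\infty\pi_A^\xi(LQ_sf)\,ds\Big|\le\sum_{v\notin A}\int_0^\infty\delta_v(Q_sf)\,ds\le C\sum_{u\in F}e^{-c\dist(u,A^c)}.\qedhere\]
\end{proof}

\begin{remark}
The ferromagnetic $q$-state Potts model on $\Z^2$ is weakly mixing for all $\beta<\beta_c(q)$ \cite{BDC,Ale}. Its Glauber dynamics thus has positive multi-step curvature, and is stable under irreversible perturbations, at every temperature above the critical one. For $q\ge3$ the monotone coupling is not available.
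\end{remark}

\subsection{The Ising model on slowly branching trees}
\begin{proposition}[Subexponential growth is needed]
For every $\alpha>0$ there is a sequence of Ising models on finite trees with $|\Ball(v,r)|\le Ce^{\alpha r}$ that satisfy all the other parts of Assumptions \ref{as1} and \ref{as2} with common $b,\rho$, but have $\limsup_{N\to\infty}\kappa_{tN}\le0$ for every integer $t$.
\end{proposition}
\begin{proof}
Take a binary tree of depth $n$ with root $o$, and subdivide each edge into $\ell\ge(\log2)/\alpha$ edges. Consider the Ising model with zero field, free boundary and $\tau:=\tanh\beta=(3/5)^{1/\ell}$.

The influence of $u$ on $v$ is the change in the conditional probability of $\sigma_v=1$ when $\sigma_u$ changes from $-1$ to $1$. Under any pinning, influences multiply along paths and lie in $[0,\tau]$ on each edge. So they are at most $\tau^{\dist(u,v)}$. Let $U$ be the operator that sums a function over the children of a vertex, and let $T=\sum_j\tau^jU^j$. Then $\tau^{\dist(u,v)}\le(T^*T)_{uv}$ and $\|U^j\|_{2\to2}^2\le2^{1+j/\ell}$. Since $3\sqrt2/5<1$, the norm of $T$ is bounded in $n$. This is spectral independence, and (K1) gives Assumption \ref{as2}.

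The magnetisation $M=\sum_v\sigma_v$ has mean zero and $\Lip(M)=2$. Writing $M=\sum_k(I-P)P^kM$, we find
\[(6/5)^n\le\pi(\sigma_oM)=\frac1N\sum_{k\ge0}\pi\big(\Cov_o(\sigma_o,P^kM)\big)\le\frac1N\sum_{k\ge0}(1-\kappa_k).\]
If $\kappa_{tN}>0$, the right side is at most $te^{4t}/\kappa_{tN}$, by \eqref{eq:dual} and \eqref{eq:crude} with $\Delta=4$. Let $n\to\infty$.
\end{proof}

\section{Proofs of the curvature bounds}\label{sec:proofs}
We begin with bounds on the speed of propagation, and then introduce the mixed norms. Section \ref{sec:bulk} shows that a distant boundary condition does not lower the gap seen by a locally centred function. These tools are combined in Section \ref{sec:combine}. Assumptions \ref{as1} and \ref{as2} are in force until the end of that section.

\subsection{Speed of propagation}
Let $v_1,v_2,\ldots$ be independent uniform sites. The \emph{erosion} of a set $B_0$ is the Markov chain
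\[B_i=\begin{cases}B_{i-1}&\text{if }v_i\in B_{i-1},\\ B_{i-1}\setminus v_i^+&\text{otherwise.}\end{cases}\]
If $B_0$ is regular, so is every $B_i$.

\begin{lemma}\label{lem:speed}
Let $Q$ be a local kernel, $A\subset V$, and let $r\ge1$ and $k\le rN/(8\Delta)$ be integers.
\begin{enumerate}
\item[(a)] If $x,y$ differ only at $o$, there is a coupling of $Q_x^k$ and $Q_y^k$ in which the expected number of disagreements outside $\Ball(o,r)$ is at most $2e^{-r}$.
\item[(b)] If $K_v=\pi_v$ on $A^{+r}$ and $\pi_Ag=0$, then $\|\pi_{A^{+r}}Q^kg\|_\infty\le2|A|e^{-r}\|g\|_\infty$.
\item[(c)] If $B_0\supset A^{+r}$, then $\PP(B_k\not\supset A)\le2|A|e^{-r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{path from $A$} is a subsequence of $v_1,\ldots,v_k$ that starts in $A^+$ and whose consecutive terms are at distance at most one. The expected number of paths with at least $r$ terms is at most
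\[\sum_{m\ge r}|A|\Delta^m\binom km N^{-m}\le|A|\sum_{m\ge r}(e/8)^m\le2|A|e^{-r}.\]

(a) Update the same sites in both copies, with the same outcome whenever the copies agree on $v_i^+$. Every disagreement outside $\Ball(o,r)$ is the end of a path from $\{o\}$ with at least $r$ terms.

(b) Put $g_i=K_{v_i}\cdots K_{v_1}g$, so that $Q^kg=\E g_k$. Let $A_0=A$. Let $A_i=A_{i-1}\cup\{v_i\}$ if $v_i\in A_{i-1}^+$, and $A_i=A_{i-1}$ otherwise. Suppose that no path from $A$ has $r$ terms. Then $A_i\subset A^{+r}$ for all $i\le k$, and $\pi_{A_i}g_i=0$ by induction. Indeed, when $v_i\in A_{i-1}^+$ we have $K_{v_i}=\pi_{v_i}$ and use the first identity in \eqref{eq:comm}, and otherwise we use the second. Thus $\pi_{A^{+r}}g_k=0$ on this event, and $\|g_k\|_\infty\le\|g\|_\infty$ always.

(c) Suppose that a site of $A$ is removed at step $i$. Then $v_i\in A^+$, and $v_i$ either lies outside $B_0$ or was removed earlier. Tracing back gives a path from $A$ with at least $r$ terms in the reversed sequence $v_k,\ldots,v_1$.
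\end{proof}

\subsection{Mixed norms}
For $B\subset V$ and $q\ge1$, define
\[\|g\|_{B,q}=\max_\xi\|g\|_{L^q(\pi_B^\xi)}.\]
This norm is non-decreasing in $q$ and non-increasing in $B$. Every configuration on $B$ has conditional probability at least $b^{|B|}$, so
\begin{equation}\label{eq:norms}
\|g\|_{B,q}\le\|g\|_\infty\le b^{-|B|/q}\|g\|_{B,q}.
\end{equation}
An update just outside $B$ may increase this norm. The next lemma replaces that increase by a loss of a few sites of $B$.

\begin{lemma}[Erosion inequality]\label{lem:erosion}
If $Q$ is a local kernel with $K_v=\pi_v$ on $B$, then
\[\|Qg\|_{B,q}\le\frac{|B|}N\|P_Bg\|_{B,q}+\frac1N\sum_{v\notin B}\|g\|_{B\setminus v^+,q},\]
where the first term is absent if $B$ is empty.
\end{lemma}
\begin{proof}
Let $v\notin B$ and $B'=B\setminus v^+$. Jensen's inequality and \eqref{eq:comm} give $\pi_{B'}|K_vg|^q\le K_v\pi_{B'}|g|^q$. Hence $\|K_vg\|_{B,q}\le\|K_vg\|_{B',q}\le\|g\|_{B',q}$. Now use the triangle inequality.
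\end{proof}

The following is a discrete-time form of hypercontractivity, in the spirit of \cite{Mic}.

\begin{lemma}\label{lem:hyper}
Let $B$ be regular and nonempty, $q\ge2$ and $p=q/(1+\rho/|B|)$. Then $\|P_Bg\|_{B,q}\le\|g\|_{B,p}$.
\end{lemma}
\begin{proof}
Fix $\mu=\pi_B^\xi$. We may assume that $g\ge0$ and $\mu(g^q)=1$. Put $H=\mu(g^q\log g^q)$. By Jensen's inequality and Assumption \ref{as2},
\[\mu\big((P_Bg)^q\big)\le\frac1{|B|}\sum_{v\in B}\mu\big((\pi_vg^{q/2})^2\big)=1-\frac{\EE_B(g^{q/2})(\xi)}{|B|}\le e^{-\rho H/|B|}.\]
Jensen's inequality for the probability measure $g^q\mu$ gives $\mu(g^p)\ge e^{-(q-p)H/q}$. Since $(q-p)/p=\rho/|B|$, this says that $\mu(g^p)^{q/p}\ge e^{-\rho H/|B|}$.
\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $U$ be nonempty, $r\ge1$ and $W=U^{+r}$. Let $Q$ be a local kernel with $K_v=\pi_v$ on $W$. For all $\theta\ge1$, $n\le rN/(8\Delta)$ and $\|h\|_\infty\le1$,
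\[\|Q^nh\|_\infty\le b^{-\theta}\Big(\|h\|_{U,2}+2|U|e^{-r}+|W|^\theta e^{-\theta\rho n/(2N)}\Big).\]
\end{lemma}
\begin{proof}
If $|U|<\theta$, use $\|Q^nh\|_\infty\le\|h\|_\infty$ and \eqref{eq:norms}. So assume that $|U|\ge\theta$. Run the erosion from $B_0=W$, and set
\[Y_j=\prod_{i\le j:\ v_i\in B_{i-1}}\Big(1+\frac\rho{|B_{i-1}|}\Big),\qquad q_j=\max\big(2,\,2|W|/Y_j\big).\]
Applying \eqref{eq:norms}, and then Lemmas \ref{lem:erosion} and \ref{lem:hyper} at each of the $n$ steps, we get
\[\|Q^nh\|_\infty\le b^{-1/2}\|Q^nh\|_{B_0,q_0}\le b^{-1/2}\,\E\|h\|_{B_n,q_n}.\]
The last norm is at most $\|h\|_{U,2}$ if $B_n\supset U$ and $Y_n\ge|W|$, and is always at most $1$. By Lemma \ref{lem:speed}(c), $\PP(B_n\not\supset U)\le2|U|e^{-r}$.

When $B_{i-1}=B\supset U$, we have $x:=\theta\rho/|B|\le1$ and $(1+\rho/|B|)^\theta\ge1+x$. The conditional mean of $(Y_i/Y_{i-1})^{-\theta}$ is then at most
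\[1-\frac{|B|}N\cdot\frac x{1+x}\le1-\frac{\theta\rho}{2N}.\]
As the sets $B_i$ decrease, it follows that $\E[Y_n^{-\theta};\,B_n\supset U]\le e^{-\theta\rho n/(2N)}$. By Markov's inequality,
\[\PP(B_n\supset U,\ Y_n<|W|)\le|W|^\theta e^{-\theta\rho n/(2N)}.\qedhere\]
\end{proof}

\subsection{The spectral gap far from the boundary}\label{sec:bulk}
This subsection is needed only for the exact rate. Using \eqref{eq:poinc} instead of Lemma \ref{lem:bulk} would give the theorems with $2\rho$ in place of $\lambda$. The first two lemmas are versions of standard estimates \cite{SZ,LY}, which we prove in our setting. Put
\[\varphi_{v,a}(\sigma)=\pi(\sigma^{v,a})/\pi(\sigma).\]
This function depends only on the spins in $v^+$ and takes values in $[b,1/b]$. Note also that $|\mathcal S|\le1/b$.

\begin{lemma}\label{lem:decouple}
Let $V$ be the disjoint union of $X,T,Y$, where $T$ is regular and $\dist(X,Y)\ge\ell\ge4$. With $\delta=C|T^+|^2e^{-c\ell}$, we have for all $\tau,\zeta$
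\[e^{-\delta}\le\frac{\pi(\sigma_X=\tau\mid\sigma_Y=\zeta)}{\pi(\sigma_X=\tau)}\le e^{\delta}.\]
\end{lemma}
\begin{proof}
Let $u\in X$, $w\in Y$, $\varphi=\varphi_{u,a}$ and $\psi=\varphi_{w,a'}$. The covariance $\Cov_T(\varphi,\psi)$ vanishes unless $u,w\in T^+$. In that case put $r=\ell-3$ and $k=\lfloor r|T|/(8\Delta)\rfloor$. Telescoping gives
\[\Cov_T(\varphi,\psi)=\Cov_T(\varphi,P_T^k\psi)+\frac1{|T|}\sum_{j<k}\ \sum_{v\in T\cap w^+}\pi_T\big(\varphi\,P_T^j(\psi-\pi_v\psi)\big).\]
By \eqref{eq:poinc}, the first term is at most $b^{-2}e^{-2\rho k/|T|}$ in absolute value. For the others, apply Lemma \ref{lem:speed}(b) to the system $\pi_T^\xi$ on the graph induced by $T$, with $A=\{v\}$. Since $\varphi$ does not depend on the spins within distance $r$ of $v$, each summand is at most $2b^{-2}e^{-r}$ in absolute value. Hence $|\Cov_T(\varphi,\psi)|\le Ce^{-c\ell}$.

Let $Z(\tau,\zeta)=\pi(\sigma_X=\tau,\sigma_Y=\zeta)$. If $\tau'=\tau^{u,a}$ and $\zeta'=\zeta^{w,a'}$, then
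\[\frac{Z(\tau,\zeta)Z(\tau',\zeta')}{Z(\tau',\zeta)Z(\tau,\zeta')}=\frac{\pi_T(\varphi\psi)}{\pi_T\varphi\cdot\pi_T\psi}\le\exp\big(b^{-2}|\Cov_T(\varphi,\psi)|\big),\]
where the conditional expectations are evaluated at $(\tau,\zeta)$. For general $\tau',\zeta'$, the left side is a product of such ratios, at most one for each pair $(u,w)$. It is therefore at most $e^\delta$, and by exchanging $\tau$ and $\tau'$ it is at least $e^{-\delta}$. Multiply by the denominator and sum over $\tau',\zeta'$.
\end{proof}

\begin{lemma}\label{lem:sweep}
For every regular $S$ and every $h$, $\ \sum_{v\in S^+\setminus S}\pi_{S^+}\Var_v(\pi_Sh)\le C\,\EE_{S^+}(h)$.
\end{lemma}
\begin{proof}
Sums over $v,a$ run over $v\in S^+\setminus S$ and $a\in\mathcal S$. Put $z_{v,a}=\Cov_S(\varphi_{v,a},h)$. Setting the spin at $v$ to $a$ tilts the conditional law on $S$ by $\varphi_{v,a}$, so
\[\nabla_{v,a}\pi_Sh=\frac{\pi_S(\varphi_{v,a}\nabla_{v,a}h)+z_{v,a}}{\pi_S\varphi_{v,a}}.\]
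Fix the spins outside $S$, and let $\Phi=\sum_{v,a}z_{v,a}\varphi_{v,a}$. Each spin enters at most $\Delta/b$ of the terms, and each term involves at most $\Delta$ spins. Thus \eqref{eq:poinc} gives $\Var_S\Phi\le C\sum z_{v,a}^2$. Since $\sum z_{v,a}^2=\Cov_S(\Phi,h)$, the Cauchy--Schwarz inequality yields $\sum z_{v,a}^2\le C\Var_Sh\le C\EE_S(h)$. Therefore
\[\sum_{v,a}(\nabla_{v,a}\pi_Sh)^2\le C\sum_{v,a}\pi_S\big((\nabla_{v,a}h)^2\big)+C\EE_S(h).\]
Apply $\pi_{S^+}$, and use that every function $F$ satisfies $\Var_vF\le\sum_a(\nabla_{v,a}F)^2$ and $\pi_v\sum_a(\nabla_{v,a}F)^2\le2b^{-1}\Var_vF$.
\end{proof}

\begin{lemma}[Gap for locally centred functions]\label{lem:bulk}
For every $\epsilon>0$ there is $R_0=R_0(\epsilon,\Gamma,b,\rho)$ with the following property. If $R\ge R_0$ is an integer, $A=\Ball(o,R)$, $B=\Ball(o,2R)$ and $\pi_Ah=0$, then
\[\EE_B(h)\ge(\lambda-\epsilon)\,\pi_B(h^2).\]
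\end{lemma}
\begin{proof}
We average $h$ over an annulus where it has little energy. This separates the inside from the boundary condition, so that the gap of $\pi$ can be used.

Fix $\mu=\pi_B^\xi$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For $D\subset B$ put $e_D(h)=\sum_{v\in D}\|h-\pi_vh\|^2$. Since $\lambda\le1$, we may assume that $\|h\|=1$ and $e_B(h)\le1$.

Let $m$ be a large integer and $\ell=\lfloor R/m\rfloor$, where $R$ is so large that $\ell\ge6$. Among the $m$ disjoint annuli $\Ball(o,s+\ell)\setminus\Ball(o,s)$ with $s=R+i\ell$, $0\le i<m$, choose one with $e_D(h)\le1/m$. For this $s$ define
\[J=\Ball(o,s+1),\qquad S=\Ball(o,s+\ell-1)\setminus J,\qquad O=V\setminus(J\cup S).\]
Then $S$ is regular, $S^+$ lies in the chosen annulus, and $A^+\subset J$.

Let $h'=\pi_Sh$. As $\pi_S$ commutes with $\pi_A$, we have $\pi_Ah'=0$. By \eqref{eq:poinc},
\begin{equation}\label{eq:b1}
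\|h'\|^2\ge1-\frac1{2\rho m}.
\end{equation}
For $v\in J\setminus S^+$, the projections $\pi_v$ and $\pi_S$ commute, so $\|h'-\pi_vh'\|\le\|h-\pi_vh\|$. Lemma \ref{lem:sweep} covers the other sites of $J$. Hence
\begin{equation}\label{eq:b2}
e_J(h')\le e_B(h)+C/m.
\end{equation}

The function $h'$ depends only on $\sigma_J$ and $\sigma_O$. For a configuration $\zeta$ on $O$, define $F_\zeta(\sigma)=h'(\sigma_J,\zeta)$ on all of $\Omega$. Since $A^+\subset J$, we have $\pi_AF_\zeta=0$, and so $\pi(F_\zeta)=0$. By the definition of $\lambda$,
\[\lambda\,\pi(F_\zeta^2)\le\sum_{v\in J}\pi(\Var_vF_\zeta).\]
All the integrands here are non-negative functions of $\sigma_{J^+}$. Apply Lemma \ref{lem:decouple} with $X=J^+$, $Y=O$ and $T=S\setminus J^+$, noting that $\dist(X,Y)\ge\ell-2$. With $\delta=C\Gamma(2R)^2e^{-c\ell}$, we get
\[\lambda e^{-2\delta}\,\pi(h'^2\mid\sigma_O=\zeta)\le\sum_{v\in J}\pi(\Var_vh'\mid\sigma_O=\zeta).\]
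As $O\supset V\setminus B$, averaging over $\zeta$ under $\mu$ gives $\lambda e^{-2\delta}\|h'\|^2\le e_J(h')$. Together with \eqref{eq:b1} and \eqref{eq:b2}, this shows that
\[e_B(h)\ge\lambda e^{-2\delta}\Big(1-\frac1{2\rho m}\Big)-\frac Cm.\]
Choose first $m$ and then $R$ large. For fixed $m$, subexponential growth gives $\delta\to0$ as $R\to\infty$.
\end{proof}

\subsection{Random scan}\label{sec:combine}
\begin{proof}[Proof of Theorem \ref{thm:local}]
Write $D_i=\Ball(o,ir)$ and $\lambda'=\lambda-\epsilon\in(0,1)$. Assume that $\|g\|_\infty=1$, and put $g_j=Q^jg$. Take $t$ so large that Lemma \ref{lem:bulk} applies with $R=3r$. Note that $rN/(8\Delta)=2tN$, so Lemmas \ref{lem:speed} and \ref{lem:smooth} apply for up to $2tN$ steps.

\emph{Step 1: one step inside a large set.} Let $B\supset D_6$ and $\pi_{D_2}h=0$. Then $\pi_{D_3}h=0$. Also $\pi_{D_3}\pi_vh=0$ for every $v$, by the first identity in \eqref{eq:comm} if $v\in D_3$ and by the second otherwise. Thus $P_Bh=\Pi P_B\Pi h$, where $\Pi=I-\pi_{D_3}$.

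On $L^2(\pi_B^\xi)$ the operator $\Pi P_B\Pi$ is positive semidefinite. For $F$ in the range of $\Pi$, Lemma \ref{lem:bulk} gives $\EE_B(F)\ge\pi_B\EE_{D_6}(F)\ge\lambda'\pi_B(F^2)$. Since $\pi_B(F\,P_BF)=\pi_B(F^2)-\EE_B(F)/|B|$, the norm of $\Pi P_B\Pi$ is at most $1-\lambda'/|B|$.

Apply this to $h=g_j-\pi_{D_2}g_j$, where $j\le tN$. We have $\|h\|_{B,2}\le\|g_j\|_{B,2}$, and Lemma \ref{lem:speed}(b) gives $\|\pi_{D_2}g_j\|_\infty\le\omega:=2|D_1|e^{-r}$. Hence
\begin{equation}\label{eq:onestep}
\|P_Bg_j\|_{B,2}\le\Big(1-\frac{\lambda'}{|B|}\Big)\|g_j\|_{B,2}+\omega.
\end{equation}

\emph{Step 2: decay of the mixed norm.} Let $p_j(B)$ be the probability that the erosion started from $B$ does not contain $D_6$ after $j$ steps. We claim that for all $B\subset D_7$ and $j\le tN$,
\begin{equation}\label{eq:induct}
\|g_j\|_{B,2}\le(1-\lambda'/N)^j+j\omega|D_7|/N+p_j(B).
\end{equation}
The left side is at most $1$, so this is clear if $j=0$ or $B\not\supset D_6$. If $B\supset D_6$, Lemma \ref{lem:erosion} and \eqref{eq:onestep} give
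\[\|g_{j+1}\|_{B,2}\le\frac{|B|-\lambda'}N\|g_j\|_{B,2}+\frac1N\sum_{v\notin B}\|g_j\|_{B\setminus v^+,2}+\frac{\omega|D_7|}N.\]
The coefficients of the norms are non-negative and sum to $1-\lambda'/N$. They are also bounded by the transition probabilities of the erosion. So \eqref{eq:induct} follows by induction. By Lemma \ref{lem:speed}(c), $p_{tN}(D_7)\le2|D_6|e^{-r}$, and we obtain
\[\|g_{tN}\|_{D_7,2}\le e^{-\lambda't}+4t\,\Gamma(8r)^2e^{-r}.\]

\emph{Step 3: return to the uniform norm.} Apply Lemma \ref{lem:smooth} with $h=g_{tN}$, $U=D_7$, $W=D_8$, $n=\lceil\epsilon t\rceil N$ and $\theta=6/(\rho\epsilon)$. This gives
\[\big\|Q^{(t+\lceil\epsilon t\rceil)N}g\big\|_\infty\le b^{-\theta}\Big(e^{-\lambda't}+6t\,\Gamma(8r)^2e^{-r}+\Gamma(8r)^\theta e^{-3t}\Big).\]
Here $\theta$ does not depend on $t$, while $\Gamma(8r)=e^{o(t)}$, $r\ge16t$ and $\lambda'\le1$. The right side is therefore at most $e^{-(\lambda-2\epsilon)t}$ for $t\ge t_0(\epsilon,\Gamma,b,\rho)$.
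\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is that of \cite[Section 3.2]{Pau}: apply \eqref{eq:dual} to an eigenfunction with eigenvalue $1-\lambda/N$.

For the upper bound, it suffices to obtain the rate $\lambda-5\epsilon$ when $\epsilon\le\rho/5$. Let $t\ge\max(t_0,1/\epsilon)$ be an integer, and set
\[r=16\Delta t,\qquad k_0=(t+\lceil\epsilon t\rceil)N\le2tN,\qquad\eta=e^{-2t}.\]
Let $Q$ be an $\eta$-perturbation of $P$. Let $\Lip(f)\le1$, and let $x,y$ differ only at $o$. With $A=\Ball(o,r)$, write $f=\pi_Af+g$. Then $\pi_Ag=0$ and $\|g\|_\infty\le|A|$.

If two configurations differ at $m$ sites outside $A$, their values of $\pi_Af$ are equal when $m=0$, and differ by at most $m+|A|\le(1+|A|)m$ otherwise. By Lemma \ref{lem:speed}(a),
\[|Q^{k_0}\pi_Af(x)-Q^{k_0}\pi_Af(y)|\le2(1+|A|)e^{-r}.\]

Let $\tilde Q$ be obtained from $Q$ by restoring the heat-bath rule on $\Ball(o,8r)$. As an operator on $L^\infty$, $Q-\tilde Q$ has norm at most $2\eta\Gamma(8r)/N$. So $Q^{k_0}-\tilde Q^{k_0}$ has norm at most $4t\eta\Gamma(8r)$. Theorem \ref{thm:local} applies to $\tilde Q$ and $g$. By \eqref{eq:dual} we conclude that
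\[1-\kappa_{k_0}(Q)\le2\Gamma(r)\Big(e^{-(\lambda-2\epsilon)t}+4t\,\Gamma(8r)e^{-2t}\Big)+2(1+\Gamma(r))e^{-r}.\]
Fix $t=t(\epsilon,\Gamma,b,\rho)$ so large that the right side is at most $e^{-(\lambda-3\epsilon)t}$. Since $k_0/N\le t+2\epsilon t$ and $0<\lambda-5\epsilon\le1$, we have $1-\kappa_{k_0}\le e^{-(\lambda-5\epsilon)k_0/N}$. For general $k$, divide by $k_0$ with remainder and use \eqref{eq:dual} and \eqref{eq:crude}. This gives
\[1-\kappa_k(Q)\le e^{2(\Delta+1)t}\,e^{-(\lambda-5\epsilon)k/N}.\qedhere\]
\end{proof}

\subsection{Systematic scan}
Here information moves at most one site per half-sweep, and a short entropy argument suffices. The even/odd case of \eqref{eq:block} that we use goes back to Caputo and Parisi \cite{CP}.

\begin{proof}[Proof of Theorem \ref{thm:scan}]
For a probability measure $\nu$, let $H_B(\nu)=\pi(\Ent_B(d\nu/d\pi))$. This is the relative entropy of $\nu$ with respect to $\nu\pi_B$, and it is at most $|B|\log(1/b)$. For $A\subset B$, the chain rule gives $H_B(\nu)=H_A(\nu)+H_B(\nu\pi_A)$. By the data processing inequality, $H_B(\nu K)\le H_B(\nu)$ for any Markov kernel $K$ that commutes with $\pi_B$.

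Let $\nu_n$ be the law after $n\ge1$ half-sweeps from a fixed state. Let $U$ be the class that is updated next, and $U'$ the other class. Since $\nu_n\pi_{U'}=\nu_n$, we have $H_{U'\cap B^+}(\nu_n)=0$. So \eqref{eq:block} gives $H_{U\cap B^+}(\nu_n)\ge c_0H_{B^+}(\nu_n)$. Moreover $\pi_U=\pi_{U\cap B^+}\pi_{U\setminus B^+}$, and the second factor commutes with $\pi_B$. Therefore
\[H_B(\nu_{n+1})\le H_{B^+}(\nu_n\pi_{U\cap B^+})=H_{B^+}(\nu_n)-H_{U\cap B^+}(\nu_n)\le(1-c_0)H_{B^+}(\nu_n).\]
For $k\ge1$ and $A=\Ball(o,2k)$, iteration gives
\[H_A(\nu_{2k})\le h_k:=(1-c_0)^{2k-1}\Gamma(4k)\log(1/b).\]

Let $\Lip(f)\le1$, and write $f=\pi_Af+g$ as before. Two chains whose initial states differ only at $o$ can be coupled to agree outside $A$ after $k$ sweeps. They therefore give the same expectation to $\pi_Af$. Since $\nu_{2k}\pi_A(g)=0$, Pinsker's inequality gives $|\nu_{2k}(g)|\le|A|\sqrt{2h_k}$ for each of them. Hence $1-\kappa_k\le2\Gamma(2k)\sqrt{2h_k}$, which decays exponentially in $k$.
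\end{proof}

\end{document}
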